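# Adaptive confidence balls for the $L_1$-error of boundary estimators under an unknown density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far honest $L_1$ confidence balls for a frontier function can adapt to its smoothness when the sampling density is unknown. The frontier is $\alpha$-Hölder on $[0,1]^d$. The density is bounded above and below on its support, and approaches its boundary value with exponent $\gamma$. For $d=1,2$, adaptation to a smoothness $s\ge\alpha$ is possible if and only if $s$ does not exceed an explicit threshold. This threshold equals $2\alpha+d$ when $2\alpha\gamma\ge d$, and falls to $\alpha$ through infinitely many regimes as $\gamma\to0$. For $d\ge3$ the condition remains sufficient, and we prove its necessity outside the range $1/(d-1)\le\alpha\gamma<d/2$. For uniform planar samples, we also give a pivotal limit law for the $L_1$-error of Geffroy's estimator at the optimal rate.

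**Key words:** Frontier function, adaptive confidence sets, $L_1$-error, Poisson approximations, moment matching.

## 1 Introduction

Boundary estimation goes back to Geffroy [5]. One observes independent points $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, with a common density $p$ supported by

$$D=\{(x,y):x\in[0,1]^d,\ 0\le y\le f(x)\},\tag{1}$$

and wishes to recover the frontier $f$. The $L_1$-error $\Delta_n=\|\hat f_n-f\|_1$ of an estimator $\hat f_n$ is the volume between the two graphs. When $f$ has smoothness $s$ and $p$ is bounded below on $D$, its minimax order is $n^{-s/(s+d)}$, see [8, 10]. Adaptive estimation in the related model with one-sided errors is treated in [9].

Geffroy, Girard and Jacob [6] proved that $\Delta_n$ is asymptotically normal for Geffroy's step estimator and a uniform planar sample. Their centering depends on $f$, and they could remove this dependence only by giving up the optimal rate. The underlying question is whether the data can certify an error of the optimal order. We address it without assuming that the density or the true smoothness is known.

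In regular models with $L_2$ loss, the answer is a doubling rule: balls which are honest over smoothness $\alpha$ adapt up to $2\alpha$ and no further [2, 3, 16]. Aronow and Lopatto [1] recently showed that a rough unknown design density does not alter this rule in binary regression. For boundaries, the closest work is by Reiß and Wahl [14]. For a Poisson process of known intensity, with $d=1$ and $\alpha\le1$, they obtain the $L_1$ testing rate $n^{-(\alpha+1/2)/(\alpha+1)}$. This is also the rate for estimating the area [4, 10, 13], and it suggests adaptation up to $2\alpha+1$. An unknown density raises a new difficulty, since small fluctuations of the density can hide small dents in the frontier. We know of no earlier result on the cost of this confusion for confidence sets.

Some definitions are needed. Let $\mathcal F(s,L)$ be the set of $f:[0,1]^d\to[1/2,2]$ whose partial derivatives of order $\ell=\lceil s\rceil-1$ exist and are $(s-\ell)$-Hölder with constant $L$. Fix $\alpha,\gamma,L>0$ and $K\ge2$, all regarded as known. The model $\mathcal P_\gamma$ consists of the pairs $(f,p)$ such that $f\in\mathcal F(\alpha,L)$, $p$ is a density vanishing outside $D$, and

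$$K^{-1}\le p(x,y)\le K,\qquad |p(x,y)-p(x,f(x))|\le K\,(f(x)-y)^\gamma\quad\text{on }D.\tag{2}$$

The second condition is a second-order assumption of the kind used in extreme value theory [7]. No regularity in $x$ is required of $p$. Note that $\mathcal P_\gamma$ grows as $\gamma$ decreases.

Fix $\eta\in(0,1/2)$. A confidence ball is a pair of possibly randomized statistics, a centre $\hat f_n$ and a radius $R_n\ge0$. It is *honest* if

$$\liminf_{n\to\infty}\ \inf_{\mathcal P_\gamma}P\big(\|\hat f_n-f\|_1\le R_n\big)\ge1-\eta.$$

It *adapts to* $s\ge\alpha$ if, for every $L'>0$, $E(R_n)=O(n^{-s/(s+d)})$ uniformly over the pairs of $\mathcal P_\gamma$ with $f\in\mathcal F(s,L')$.

Put $s^*=2\alpha+d$ if $2\alpha\gamma\ge d$. Otherwise put

$$s^*=\min_{J\in\mathbb N,\ 1\le J<d/(2\alpha\gamma)}s_J,\qquad s_J=\alpha\Big(1+\frac1J\Big)\frac{1+J\gamma}{1-(J-1)\alpha\gamma/d}.\tag{3}$$

Finally, let $r_n=n^{-s^*/(s^*+d)}$.

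**Theorem 1** *(i) For all $d,\alpha,\gamma$, there is an honest confidence ball such that, for every $s\ge\alpha$ and $L'>0$,*

$$E(R_n)=O\big(n^{-s/(s+d)}+r_n\big)$$

*uniformly over the pairs of $\mathcal P_\gamma$ with $f\in\mathcal F(s,L')$.*

*(ii) Assume that*

$$(d-1)\alpha\gamma<1\quad\text{or}\quad2\alpha\gamma\ge d,\tag{4}$$

*which always holds for $d\le2$. Then every honest confidence ball satisfies, at the flat frontier $f\equiv1$,*

$$\liminf_{n\to\infty}\ r_n^{-1}\sup_{p:\,(1,p)\in\mathcal P_\gamma}E(R_n)>0.$$

*Hence, under (4), an honest ball adapting to $s$ exists if and only if $s\le s^*$.*

There is no logarithmic loss, even at $s=s^*$. Part (i) follows from a bound on the error of an arbitrary estimator.

**Theorem 2** *For all $d,\alpha,\gamma$, there are $C$ and $n_0$, depending only on $(d,\alpha,\gamma,L,K)$, with the following property. Let $n\ge n_0$ and $r\in[r_n,1]$, and let $\hat f_n$ be any integrable estimator built on the first $\lfloor n/2\rfloor$ observations. There is a randomized statistic $R$ such that, throughout $\mathcal P_\gamma$,*

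$$P\big(\Delta_n\le R\le C(\Delta_n+r)\big)\ge1-Cr_n/r,\qquad E(R)\le C\big(E(\Delta_n)+r\big).$$

The origin of (3) is as follows. At depth $t$, a dent changes the intensity by a constant, whereas the density changes it by $O(t^\gamma)$. Estimating the $j$-th power of a local contrast reduces the second effect to $O(t^{j\gamma})$, at the price of a larger variance. We therefore let $j$ depend on the depth. For the converse, we build a random dent whose first $J$ moment tensors can be reproduced exactly by admissible perturbations of the density.

Several tools are borrowed. Estimating the loss on a second sample is the approach of [16], and higher-order U-statistics are used against nuisance bias in [15]. Moment matching is a standard route to lower bounds [12, 18], and sparse random bumps are used in [14].

Section 2 gathers the preliminary results, including the construction of the dent. Section 3 establishes the upper and lower bounds for Poisson processes, and section 4 deduces both theorems. Section 5 describes the threshold, draws consequences for testing, and returns to the setting of [6].

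## 2 Some preliminaries

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $(d,\alpha,\gamma,L,K)$. Lebesgue measure is denoted by $\lambda$, and $n$ is taken large enough.

We begin with the exponents. Put $\rho=s^*/(s^*+d)$, $\delta_n=n^{-\alpha/(\alpha+d)}$ and, for integers $j,J\ge1$,

$$v_j(t)=\frac{t^{2+d/\alpha}}{(nt^{1+d/\alpha})^{j}},\qquad\rho_0=\frac{\alpha+d/2}{\alpha+d},\qquad\rho_J=\frac{(J+1)(1+J\gamma)}{J+1+2J\gamma+Jd/\alpha}.$$

Thus $v_1(t)=t/n$, while $v_j$ is a decreasing power of $t$ for $j\ge2$. For every $j$, $v_j(\delta_n)=n^{-2\rho_0}$.

**Lemma 1** *(i) $\rho=\min_{J\ge0}\rho_J$.*

*(ii) For $J\ge1$, $v_{J+1}(r_n^{1/(1+J\gamma)})\le r_n^2$, with equality if $\rho=\rho_J$. If $2\alpha\gamma\le d$, then also $v_1(r_n^{1/(1+\gamma)})\le r_n^2$.*

*(iii) If $2\alpha\gamma<d$ and (4) holds, the smallest minimizer $J$ in (3) satisfies $J\alpha\gamma<1$.*

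**Proof.** For $J\ge1$, $\rho_J$ increases with $\gamma$ and equals $\rho_0$ when $2J\alpha\gamma=d$. For $2J\alpha\gamma<d$, one computes $\rho_J=s_J/(s_J+d)$. Since $\rho_0$ corresponds in the same way to $2\alpha+d$, (i) follows.

Comparing exponents of $n$, the first inequality in (ii) reads $\rho\le\rho_J$. The second reads $\rho\le(1+\gamma)/(1+2\gamma)$, and the right-hand side is at least $\rho_0$ when $2\alpha\gamma\le d$.

In (iii), $J\alpha\gamma<d/2$ settles the case $d\le2$, and (4) settles the case $J\le d-1$. If $J\ge d\ge3$, the inequality $s_J<s_{J-1}$ implies

$$(J^2-1)\big(d-(J-2)\alpha\gamma\big)<J^2\big(d-(J-1)\alpha\gamma\big).$$

This is $\alpha\gamma(J^2+J-2)<d$, so $\alpha\gamma J^2<d\le J$. ■

The next lemma concerns the classical piecewise-polynomial estimators [8, 10]. A short proof is included for completeness.

**Lemma 2** *For each integer $k\ge1$, there is an estimator $f_{n,k}$, built on the first $\lfloor n/2\rfloor$ observations, with the following property. Let $(f,p)\in\mathcal P_\gamma$ and $f\in\mathcal F(s,L')$ with $s\le2\alpha+d$. On each cube $Q$ of the regular partition of side $1/k$,*

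$$\sup_Q|f_{n,k}-f|\le C(L'k^{-s}+W_Q),\qquad\text{where }P(W_Q>w)\le Ce^{-cnk^{-d}w}\text{ for }w>0.$$

**Proof.** All polynomials here have degree at most $\lceil2\alpha+d\rceil$. On the unit cube, those with $\int P\le0$ and $\sup|P|=1$ form a compact set, and each has a negative minimum. So there are $c_1>0$ and an integer $a$ such that each is at most $-c_1$ on one of the $a^d$ regular subcubes.

Divide $Q$ into $a^d$ subcubes. Let $W$ be the maximum over the subcubes of $\min(f(X_i)-Y_i)$, the minimum being taken over the $X_i$ in the subcube, with $\min\varnothing=\infty$. Put $W_Q=\min(W,1/2)$. The tail bound follows from $p\ge1/K$.

Choose a polynomial $P_0$ with $f\le P_0\le f+CL'k^{-s}$ on $Q$. Suppose that $P(X_i)\ge Y_i$ for all $X_i\in Q$, and that $\int_QP\le\int_QP_0$. Applying the first paragraph to $P-P_0$ gives

$$c_1\sup_Q|P-P_0|\le CL'k^{-s}+W.$$

Hence, if no subcube is empty, the minimum of $\int_QP$ under the constraints $P(X_i)\ge Y_i$ is attained. Let $f_{n,k}$ be the lexicographically smallest minimizer, truncated to $[0,2]$. If a subcube is empty, put $f_{n,k}=1$ on $Q$. The stated bound follows when $W<1/2$, and is trivial otherwise. ■

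Put $b_n=\delta_n^{1/2}$, and let $\tilde f_n=f_{n,k}$ with $k=\lceil n^{1/(\alpha+d)}\rceil$. Under the assumptions of Lemma 2,

$$E\|f_{n,k}-f\|_1\le C(L'k^{-s}+k^d/n)\ \text{ for all }k,\qquad P(\|\tilde f_n-f\|_\infty>b_n)\le C/n.\tag{5}$$

We now decompose the $L_1$-distance according to depth. Let

$$\mathcal T=\{2^{-i}b_n:i\ge0\}\cap(r_n,\infty).$$

This set is nonempty because $s^*>\alpha$, and it has $O(\log n)$ elements. For $t\in\mathcal T$, let $\mathcal Q_t$ be the regular partition of $[0,1]^d$ into cubes of side $h_t=1/\lceil t^{-1/\alpha}\rceil$, and put

$$j_t=\min\{j\ge1:t^{1+j\gamma}\le r_n\}.$$

Since $t\le b_n$ and $r_n\ge1/n$, the $j_t$ are bounded by a constant.

Let $\psi=\mathbf 1_{(4,5]}-\mathbf 1_{(1,2]}$ and $\Psi(v)=\int_v^\infty\psi$. Then $0\le\Psi\le1$, $\Psi$ vanishes outside $(1,5)$, and $\Psi\ge1/2$ on $[3/2,9/2]$.

**Lemma 3** *Let $f,g\in\mathcal F(\alpha,L)$ and $e=g-f$, with $\|e\|_\infty\le4b_n$. Let $\Psi_{t,Q}$ be the average of $\Psi(e/t)$ over $Q$, and put*

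$$\Gamma=\sum_{t\in\mathcal T}th_t^d\sum_{Q\in\mathcal Q_t}\Psi_{t,Q}^{\,j_t}.$$

*Then $\Gamma\le2\|e\|_1$ and $\|e\|_1\le C(\Gamma+\|e_-\|_1+r_n)$.*

**Proof.** First, $\Gamma\le\sum_tt\,\lambda(e>t)\le2\|e\|_1$. Next, for $Q\in\mathcal Q_t$ put $M_Q=\sup_Q|e|$. We have

$$|e(x)-e(x')|\le C(M_Q+t)\big(|x-x'|/h_t\big)^{\min(\alpha,1)},\qquad x,x'\in Q.\tag{6}$$

For $\alpha\le1$ this follows from $h_t^\alpha\le t$. For $\alpha>1$, a Taylor polynomial $P$ of $e$ satisfies $|e-P|+h_t|\nabla e-\nabla P|\le Ct$ on $Q$. Moreover $h_t\sup_Q|\nabla P|\le C\sup_Q|P|$ by equivalence of norms, and (6) follows.

Call $(t,Q)$ active if $e$ takes a value in $(2t,4t]$ on $Q$. These intervals cover $(4r_n,4b_n]$, so

$$\|e_+\|_1\le4r_n+4\sum_{(t,Q)\text{ active}}th_t^d.$$

Fix $\Lambda\ge1$. If $M_Q>\Lambda t$, then (6) shows that $|e|>\Lambda t/2$ on a fraction at least $c$ of $Q$, where $c$ does not depend on $\Lambda$. Such pairs contribute at most

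$$C\sum_tt\,\lambda(|e|>\Lambda t/2)\le C\|e\|_1/\Lambda.$$

Choose $\Lambda$ so that this is at most $\|e\|_1/2$. For an active pair with $M_Q\le\Lambda t$, (6) shows that $e/t\in[3/2,9/2]$ on a fixed fraction of $Q$. Hence $\Psi_{t,Q}^{j_t}\ge c$, and these pairs contribute at most $C\Gamma$. ■

We turn to the random dent. Its edge is the delicate part, because (2) leaves almost no freedom to the density at small depth. We therefore randomize the position of the edge at every scale.

Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\{0,1\}$, and put

$$a_l=1+\sum_{i=1}^l(1+\omega_i)2^{-i},\qquad0\le l\le\infty,$$

so that $a_\infty\le3$. Fix a smooth nonincreasing function $\chi$ on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. Define $\beta=1$ on $[0,1]$, $\beta=0$ on $[a_\infty,\infty)$, and

$$\beta(z)=2^{-l\alpha}\Big(1+(2^\alpha-1)\,\chi\Big(\frac{z-a_{l-1}}{a_l-a_{l-1}}\Big)\Big)\quad\text{on }[a_{l-1},a_l],\ l\ge1.$$

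On this interval, both $a_l-a_{l-1}$ and $a_\infty-z$ are of order $2^{-l}$. Hence $|\beta^{(i)}(z)|\le C(a_\infty-z)^{\alpha-i}$ for $z<a_\infty$ and $i\le\lceil\alpha\rceil$. The derivatives of order less than $\alpha$ thus vanish at $a_\infty$, and integrating the bound for $i=\lceil\alpha\rceil$ shows that $\beta$ is $\alpha$-Hölder. Consequently $B(x)=\beta(|x|)$ has an $\alpha$-Hölder norm on $\mathbb R^d$ bounded uniformly in $\omega$.

The dent is described by

$$H(x,u)=\mathbf 1\{u<B(x)\},\qquad(x,u)\in[-4,4]^d\times[0,\infty).$$

Let $\mathcal B$ be the convex symmetric set of measurable functions $\varphi$ on this domain such that

$$|\varphi|\le1,\qquad\varphi(x,u)=0\ \text{ for }u\ge1,\qquad|\varphi(x,u)-\varphi(x,0)|\le u^\gamma.$$

Write $\varphi^{\otimes j}(z_1,\dots,z_j)=\varphi(z_1)\cdots\varphi(z_j)$. No realization of $H$ lies in a multiple of $\mathcal B$. Its moments can nevertheless be represented by elements of $\mathcal B$.

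**Lemma 4** *If $j\ge1$ and $j\alpha\gamma<1$, there are $\varphi_{j,a}\in\mathcal B$ and real numbers $w_{j,a}$, $a\ge1$, such that $\sum_a|w_{j,a}|<\infty$ and, pointwise,*

$$E(H^{\otimes j})=\sum_aw_{j,a}\,\varphi_{j,a}^{\otimes j}.$$

**Proof.** With $a_{-1}=0$, put $G_l(x,u)=H(x,u)\mathbf 1\{a_{l-1}\le|x|<a_l\}$, so that $H=\sum_{l\ge0}G_l$. The function $G_l$ depends only on the word $v=(\omega_1,\dots,\omega_l)$, and we write it $G_v$. It takes values in $\{0,1\}$, vanishes for $u\ge1$, and is constant in $u$ on $[0,2^{-l\alpha})$.

The $2^l$ possible values of $a_l$ are distinct multiples of $2^{-l}$. If $G_v(x,\cdot)\ne0$, then $|x|<a_l\le|x|+2^{1-l}$. For a given $x$, this happens for at most two words of length $l$. Therefore, for any choice of signs,

$$\sum_{v\in\{0,1\}^l}\pm G_v\ \in\ 2^{1+l\alpha\gamma}\,\mathcal B.\tag{7}$$

Expand $E(H^{\otimes j})$ as the sum of the nonnegative terms $E(G_{l_1}\otimes\cdots\otimes G_{l_j})$. Consider one of them, with $l_1=\max_il_i$, say. Let $\xi_{i,v}$ be independent symmetric signs, and let $v|l$ denote the first $l$ letters of $v$. Define

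$$\phi_1=\sum_{v\in\{0,1\}^{l_1}}\Big(\prod_{i=2}^j\xi_{i,v|l_i}\Big)G_v,\qquad\phi_i=\sum_{v\in\{0,1\}^{l_i}}\xi_{i,v}G_v\quad(i\ge2).$$

Averaging over the signs gives

$$2^{-l_1}E_\xi(\phi_1\otimes\cdots\otimes\phi_j)=2^{-l_1}\sum_{v\in\{0,1\}^{l_1}}G_v\otimes G_{v|l_2}\otimes\cdots\otimes G_{v|l_j}=E(G_{l_1}\otimes\cdots\otimes G_{l_j}).$$

By (7), $E(H^{\otimes j})$ is thus a countable linear combination of products $\varphi_1\otimes\cdots\otimes\varphi_j$ with $\varphi_i\in\mathcal B$. The absolute values of the coefficients sum to at most

$$2^j\sum_{l_1,\dots,l_j}2^{-\max_il_i+\alpha\gamma\sum_il_i}\le2^j\Big(\sum_{l\ge0}2^{-(1/j-\alpha\gamma)l}\Big)^j<\infty.$$

Since $E(H^{\otimes j})$ is symmetric, each product may be replaced by its symmetrization. By polarization, the latter equals

$$\frac{j^j}{j!}\,E_\zeta\Big[\zeta_1\cdots\zeta_j\Big(\frac1j\sum_i\zeta_i\varphi_i\Big)^{\otimes j}\Big],$$

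where the $\zeta_i$ are independent symmetric signs. The function in parentheses belongs to $\mathcal B$. ■

## 3 The Poissonian case

Let $\Pi$ be a Poisson process of intensity $\nu p$, where $\nu=n/4$. Given $g\in\mathcal F(\alpha,L)$, $t\in\mathcal T$ and $Q\in\mathcal Q_t$, put

$$\mu_t=\nu th_t^d,\qquad\psi_{t,Q}(x,y)=\mathbf 1_Q(x)\,\psi\Big(\frac{g(x)-y}t\Big),\qquad U_{t,Q}=\mu_t^{-j_t}\sum\prod_{i=1}^{j_t}\psi_{t,Q}(z_i).$$

The sum runs over the ordered $j_t$-tuples of distinct points of $\Pi$. Our statistic is

$$S(g)=V+\sum_{t\in\mathcal T}S_t,\qquad V=\nu^{-1}\#\{(x,y)\in\Pi:y>g(x)\},\qquad S_t=th_t^d\sum_{Q\in\mathcal Q_t}U_{t,Q}.$$

**Lemma 5** *Assume $2\alpha\gamma\le d$. Let $(f,p)\in\mathcal P_\gamma$, and let $g\in\mathcal F(\alpha,L)$ be deterministic. If $e=g-f$ satisfies $\|e\|_\infty\le4b_n$, then*

$$c\|e\|_1-Cr_n\le E(S(g))\le C(\|e\|_1+r_n),\qquad\mathrm{Var}(S(g))\le Cr_n(\|e\|_1+r_n).$$

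**Proof.** Put $\theta_{t,Q}=(th_t^d)^{-1}\int\psi_{t,Q}\,p$ and $\tau_{t,Q}=(th_t^d)^{-1}\int\psi_{t,Q}^2\,p$. Both are bounded in absolute value by $2K$. Dropping the indices, the multivariate Mecke formula ([11], Theorem 4.4) gives

$$E(U)=\theta^j,\qquad\mathrm{Var}(U)=\sum_{i=1}^j\binom ji^2i!\,(\tau/\mu)^i\theta^{2(j-i)}\le C\big(|\theta|^j/\mu+\mu^{-j}\big).\tag{8}$$

For the inequality, bound each $\mu^{-i}\theta^{2(j-i)}$ by the sum of its values at $i=1$ and $i=j$, and use $2j-2\ge j$ when $j\ge2$.

We first treat the mean. Let $q_{t,Q}$ be the average of $p(x,f(x))\Psi(e(x)/t)$ over $Q$, so that $\Psi_{t,Q}/K\le q_{t,Q}\le K\Psi_{t,Q}$. For $u\in(1,5]$, the point $(x,g(x)-tu)$ has a positive ordinate. It lies in $D$ exactly when $u\ge e(x)/t$, and its depth below $f$ is then at most $5t+e_-(x)$. By (2) and Jensen's inequality,

$$|\theta_{t,Q}-q_{t,Q}|^{j_t}\le Ch_t^{-d}\int_Q(t+e_-)^{j_t\gamma}.$$

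Splitting the integral according to whether $e_-\le t$, we obtain

$$\sum_tth_t^d\sum_Q|\theta_{t,Q}-q_{t,Q}|^{j_t}\le C\sum_tt^{1+j_t\gamma}+Cb_n^\gamma\sum_tt\,\lambda(e_->t)\le C\big(r_n+b_n^\gamma\|e_-\|_1\big).\tag{9}$$

Here we used that, for each of the boundedly many values of $j_t$, the terms $t^{1+j_t\gamma}$ form a geometric sequence bounded by $r_n$.

For $q\ge0$ and real $\theta$,

$$\theta^j\ge(q/2)^j-C|\theta-q|^j,\qquad|\theta|^j\le C\big(q^j+|\theta-q|^j\big).$$

The first inequality is clear if $|\theta-q|\le q/2$. Otherwise, both $q$ and $|\theta|$ are at most $3|\theta-q|$. Since $\|e_-\|_1/K\le E(V)\le K\|e_-\|_1$, (9) and Lemma 3 yield

$$E(S(g))\ge c\Gamma+(K^{-1}-Cb_n^\gamma)\|e_-\|_1-Cr_n\ge c\|e\|_1-Cr_n.$$

With $m_t=th_t^d\sum_Q|\theta_{t,Q}|^{j_t}$, they also yield

$$\sum_tm_t\le C(\|e\|_1+r_n),\tag{10}$$

which proves the upper bound on the mean.

For fixed $t$, the $U_{t,Q}$ are independent. Thus (8) gives $\mathrm{Var}(S_t)\le C(m_t/n+v_{j_t}(t))$. If $j_t=1$, then $t\le r_n^{1/(1+\gamma)}$. If $j_t=J+1\ge2$, then $t>r_n^{1/(1+J\gamma)}$. In both cases $v_{j_t}(t)\le r_n^2$, by Lemma 1(ii) and the monotonicity of $v_j$. Summing geometric sequences again, we get $\sum_tv_{j_t}(t)^{1/2}\le Cr_n$.

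Finally, $\mathrm{Var}(V)\le C\|e\|_1/n$. By (10) and the Minkowski and Cauchy–Schwarz inequalities,

$$\mathrm{Var}(S(g))\le C\Big(r_n^2+\frac{\log n}n(\|e\|_1+r_n)\Big).$$

This suffices because $\rho<1$. ■

The matching lower bound rests on two mixtures of Poisson processes.

**Lemma 6** *Assume (4), and let $c_0>0$ be small enough. For large $n$, there are two priors on pairs $(f,\bar p)$, with $(f,\bar p/\!\int\bar p)\in\mathcal P_\gamma$ and $\int\bar p\ge3/4$, such that:*

*(i) $f\equiv1$ under the first prior;*

*(ii) $\|f-1\|_1\ge cc_0r_n$ with probability tending to one under the second;*

*(iii) the two mixtures of Poisson processes of intensity $2n\bar p$ are at total variation distance at most $Cc_0$.*

*The constants $c,C$ do not depend on $c_0$.*

**Proof.** If $2\alpha\gamma\ge d$, put $J=0$ and $t=\delta_n$. Otherwise, let $J$ be as in Lemma 1(iii) and put $t=r_n^{1/(1+J\gamma)}$. In both cases $v_{J+1}(t)=r_n^2$. Also $t\le\delta_n$, since for $J\ge1$ the function $v_{J+1}$ decreases and $v_{J+1}(\delta_n)\le r_n^2$.

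For a large constant $A$, put

$$k=\lfloor(At)^{-1/\alpha}\rfloor,\qquad\mu=2ntk^{-d},\qquad\varepsilon=c_0r_n/t.$$

Then $\mu\le C$ and $\varepsilon\to0$. For $J\ge1$, $\varepsilon=c_0t^{J\gamma}$. Moreover,

$$k^d\varepsilon^2\mu^{J+1}\asymp c_0^2\,r_n^2/v_{J+1}(t)=c_0^2.\tag{11}$$

We first construct a signed measure $\sigma$ on $t^\gamma\mathcal B$. If $J=0$, take $\sigma=0$. Otherwise, Lemma 4 applies for $1\le j\le J$. By inverting a Vandermonde matrix, choose numbers $y_{j,i}$ such that $\sum_{i=1}^Jy_{j,i}(i/J)^{j'}=\mathbf 1\{j=j'\}$ for $1\le j,j'\le J$. Writing $[\varphi]$ for the unit mass at $\varphi$, set

$$\sigma=\varepsilon\sum_{j=1}^J(-t^{-\gamma})^j\sum_{i=1}^J\sum_ay_{j,i}\,w_{j,a}\,\big[t^\gamma(i/J)\varphi_{j,a}\big].$$

Its total variation satisfies $\|\sigma\|\le C\varepsilon t^{-J\gamma}=Cc_0$, and

$$\int\varphi^{\otimes j}\,d\sigma(\varphi)=\varepsilon E\big((-H)^{\otimes j}\big),\qquad1\le j\le J.$$

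Write $\sigma=\sigma_+-\sigma_-$ and define

$$\pi_0=\sigma_++(1-\|\sigma_+\|)[0],\qquad\pi_1=\sigma_-+\varepsilon\,\mathrm{Law}(-H)+(1-\|\sigma_-\|-\varepsilon)[0].$$

For small $c_0$ these are probability measures, and $\pi_0$ gives mass at least $1/2$ to the zero function. The functions $M_j=\int\varphi^{\otimes j}\,d(\pi_1-\pi_0)$ satisfy

$$M_j=0\quad(0\le j\le J),\qquad|M_j|\le\varepsilon+\|\sigma\|t^{j\gamma}\le C\varepsilon\quad(j>J).\tag{12}$$

Divide $[0,1]^d$ into $k^d$ cubes $Q$, with centres $x_Q$. Draw independent functions $\varphi_Q$, from $\pi_0$ for the first prior and from $\pi_1$ for the second. Put

$$\bar p(x,y)=1+\varphi_Q\big(8k(x-x_Q),(1-y)/t\big),\qquad x\in Q,\ 0\le y\le1,$$

and $\bar p=0$ elsewhere. There are two kinds of cubes.

- If $\varphi_Q=-H$, the frontier on $Q$ is $f(x)=1-tB(8k(x-x_Q))$, and $\bar p=1$ on and below it.
- If $\varphi_Q\in t^\gamma\mathcal B$, then $f=1$ on $Q$, $|\bar p-1|\le t^\gamma$, and $|\bar p(x,y)-\bar p(x,1)|\le(1-y)^\gamma$.

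The dents have disjoint supports, so the Hölder constant of $f$ is at most $Ctk^\alpha\le C/A\le L$. Also $|\int\bar p-1|\le t$. Since $K\ge2$, the normalized pair belongs to $\mathcal P_\gamma$, and (i) holds.

Under the second prior, the number of dents is binomial with mean $k^d\varepsilon$. This mean tends to infinity by (11). Each dent has volume at least $ctk^{-d}$, and $\varepsilon t=c_0r_n$. This proves (ii).

For (iii), note that the process below height $1-t$ has the same law under both priors. It is independent of the restrictions to the boxes $Q\times[1-t,1]$, which are themselves independent. Identify one box with $[-4,4]^d\times[0,1]$, equipped with the uniform probability measure. The Poisson law of intensity $\mu(1+\varphi)$ has density

$$\mathcal L_\varphi=e^{-\mu\int\varphi}\prod_z(1+\varphi(z))$$

with respect to the one of intensity $\mu$, the product being over the points of the process. Under the latter law, $E(\mathcal L_\varphi\mathcal L_{\varphi'})=\exp(\mu\int\varphi\varphi')$.

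Let $\bar{\mathcal L}_i=\int\mathcal L_\varphi\,d\pi_i$. Since $\bar{\mathcal L}_0\ge1/2$, expanding the exponential and using (12) gives

$$E\frac{(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2}{\bar{\mathcal L}_0}\le2\sum_{j>J}\frac{\mu^j}{j!}\|M_j\|_2^2\le C\varepsilon^2\mu^{J+1}.$$

By (11), the $\chi^2$-divergence between the complete mixtures is at most $\exp(Cc_0^2)-1$, and (iii) follows. ■

## 4 Proof of the main results

**Proof of Theorem 2.** Replacing $\gamma$ by $\min(\gamma,d/(2\alpha))$ enlarges the model and leaves $r_n$ unchanged. So we may assume $2\alpha\gamma\le d$.

Let $\mathcal G$ be a countable subset of $\mathcal F(\alpha,L)$, dense for the supremum norm, and put

$$\mathcal G_n=\{g\in\mathcal G:\|g-\tilde f_n\|_\infty\le2b_n\}.$$

Let $g$ be the first element of $\mathcal G_n$ whose $L_1$-distance to $\hat f_n$ is within $r_n$ of the infimum. Take $g\equiv1$ if $\mathcal G_n$ is empty. By (5), the event $F=(\|\tilde f_n-f\|_\infty\le b_n)$ has probability at least $1-C/n$. On $F$, the function $f$ lies in the closure of $\mathcal G_n$. With $e=g-f$, it follows that

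$$\|\hat f_n-g\|_1\le\Delta_n+r_n,\qquad\|e\|_1\le2\Delta_n+r_n,\qquad\|e\|_\infty\le3b_n.\tag{13}$$

Extend the sample to an infinite independent sequence, and let $N$ be an independent Poisson variable of mean $n/4$. The $N$ points following $Z_{\lfloor n/2\rfloor}$ form a Poisson process $\Pi$ of intensity $\nu p$, independent of the first half of the sample. Conditionally on that half, and on $F$, Lemma 5 and Chebyshev's inequality give

$$P\Big(|S(g)-E(S(g))|>\frac c2(\|e\|_1+r)\Big)\le Cr_n/r,$$

where $c$ is the constant of Lemma 5. Outside this event, for a suitable constant $C_1$,

$$\|e\|_1\le C_1(S(g)_++r)\le C(\|e\|_1+r).\tag{14}$$

The statistic $\hat S=S(g)_+\mathbf 1\{N\le n/2\}$ uses only the available observations, and $P(N>n/2)\le e^{-cn}$. Define

$$R=\|\hat f_n-g\|_1+\min\{2,\ C_1(\hat S+r)\}.$$

Since $\|e\|_1\le2$ and $1/n\le r_n/r$, the probability bound follows from (13) and (14). On $F$, Lemma 5 bounds the conditional mean of $\hat S$ by $C(\Delta_n+r_n)$. Outside $F$, $R\le\Delta_n+4$. This proves the bound on $E(R)$. ■

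**Proof of Theorem 1.** (i) Let $k$ run over the powers of two in $[n^{1/(s^*+d)},2n^{1/(\alpha+d)}]$, so that $r_n\le k^d/n=o(1)$. Apply Theorem 2 to $f_{n,k}$ with $r=Ak^d/n$, where $A\ge1$ is a constant, and call the resulting radius $R_{n,k}$. Then

$$P\big(\|f_{n,k}-f\|_1>R_{n,k}\text{ for some }k\big)\le\frac CA\sum_k\frac{nr_n}{k^d}\le\frac{2C}A.$$

Choose $A$ so that this is at most $\eta$, and select the ball of smallest radius. It is honest, and its construction involves neither $s$ nor $L'$.

If $f\in\mathcal F(s,L')$ with $\alpha\le s\le s^*$, then (5) gives

$$E(R_n)\le\min_kE(R_{n,k})\le C\min_k\big(L'k^{-s}+Ak^d/n\big)=O(n^{-s/(s+d)}).$$

If $s>s^*$, the interpolation inequalities for Hölder norms give $\mathcal F(s,L')\subset\mathcal F(s^*,L'')$ for some $L''$. Hence $E(R_n)=O(r_n)$.

(ii) The Poisson processes of Lemma 6 have at least $n$ points with probability $1-O(e^{-cn})$. Given this event and the pair $(f,\bar p)$, drawing $n$ of the points without replacement produces an independent sample of density $\bar p/\int\bar p$. The drawing does not depend on the parameter. The mixtures $P_0,P_1$ of the laws of the $n$-sample are therefore at total variation distance at most $Cc_0+o(1)$.

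Let $\epsilon_n=cc_0r_n$ be the separation in Lemma 6(ii), and consider the event $(\|\hat f_n-1\|_1+R_n\ge\epsilon_n)$. By honesty, it has probability at least $1-\eta-o(1)$ under $P_1$, hence at least $1-\eta-Cc_0-o(1)$ under $P_0$. Honesty also gives $P_0(\|\hat f_n-1\|_1\le R_n)\ge1-\eta-o(1)$. Consequently,

$$P_0(R_n\ge\epsilon_n/2)\ge1-2\eta-Cc_0-o(1).$$

For small $c_0$ the right-hand side stays bounded away from zero, which proves (ii). The last assertion follows because $f\equiv1$ belongs to every $\mathcal F(s,L')$. ■

## 5 Discussion

**1) Shape of the threshold:** For Lipschitz frontiers in the plane ($d=\alpha=1$), the first regimes are as follows, with rounded breakpoints.

| Range of $\gamma$ | $s^*$ |
|---|---|
| $\gamma\ge1/2$ | $3$ |
| $0.151\le\gamma\le1/2$ | $2+2\gamma$ |
| $0.060\le\gamma\le0.151$ | $3(1+2\gamma)/(2-2\gamma)$ |

In general, $s_J>\alpha(1+1/J)$, and $s_J$ tends to this bound as $\gamma\to0$. Thus $s^*\to\alpha$ and the minimizing $J$ tends to infinity, so infinitely many regimes occur. Condition (4) holds for small $\gamma$ in every dimension, which gives the following result.

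**Corollary 1** *Let $d\ge1$ and $\alpha>0$. If only the bounds $K^{-1}\le p\le K$ are retained in (2), no honest confidence ball adapts to any $s>\alpha$.*

This contrasts with binary regression, where such bounds on the design density preserve the doubling rule [1].

**2) Testing a frontier:** Apply Theorem 2 with $\hat f_n=f_0$ and $r$ a large multiple of $r_n$, and reject when $R>Cr$. Together with the mixtures $P_0,P_1$ above, this extends the $L_1$ testing result of [14] to unknown densities.

**Corollary 2** *Let $f_0\in\mathcal F(\alpha,L)$. Within $\mathcal P_\gamma$, consider testing $f=f_0$ against $\|f-f_0\|_1\ge Ar_n$. For $A$ large enough, some test has both maximal error probabilities at most $\eta$ for large $n$. Under (4), for $f_0\equiv1$ and $A$ small enough, the two maximal error probabilities of any test sum to at least $1-\eta$ for large $n$.*

**3) A usable limit law at the optimal speed:** Theorem 2 determines the error up to constant factors. In the setting of [6], one can also calibrate its fluctuations. Let $d=1$, $\alpha\le1$ and $f\in\mathcal F(\alpha,L)$, and let the sample be uniform on $D$. Geffroy's estimator $f_n$ equals the largest ordinate on each of $k$ equal intervals $I_1,\dots,I_k$, and is zero on empty intervals. It now uses the whole sample.

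Put $\Delta_n=\|f_n-f\|_1$ and $A_n=\int f_n$. Let $T_n$ be the $m$-th smallest of the residuals $f_n(X_i)-Y_i$, zeros included.

**Proposition 1** *In this setting, assume $k+4Lnk^{-\alpha}\le m\le n/32$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be independent standard gamma variables with shapes $k$, $m-k$ and $n+1-m$. The laws of*

$$\frac{\Delta_n-T_n}{A_n-T_n}\qquad\text{and}\qquad\frac{\Gamma_1-\Gamma_2}{\Gamma_3}$$

*are at total variation distance at most $ke^{-n/(8k)}+e^{-(m-k)/6}+e^{-n/128}$.*

*In particular, if $k=o(n/\log n)$, $n=O(k^{1+\alpha})$ and $m=2k+\lceil4Lnk^{-\alpha}\rceil$, then*

$$\frac1{\sqrt m}\Big((n-m)\frac{\Delta_n-T_n}{A_n-T_n}+m-2k\Big)\to\mathcal N(0,1),$$

*uniformly in $f\in\mathcal F(\alpha,L)$. If moreover $n=o(k^{1+\alpha})$, one may take $m=2k$.*

**Proof.** We use Tukey's statistically equivalent blocks [17]. Start from $D_0=D$. At step $i$, remove the remaining sample point which maximizes a function $\kappa_i$. Let $D_i$ be the part of $D_{i-1}$ where $\kappa_i$ is below this maximum. For $i\le k$, take $\kappa_i(x,y)=y+3\cdot\mathbf 1_{I_i}(x)$. For $i>k$, take $\kappa_i(x,y)=y-\Phi(x)$, where $\Phi$ equals on $I_r$ the ordinate removed at step $r$.

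Given the first $i$ steps, the remaining points are independent and uniform on $D_i$. The ratios $\lambda(D_i)/\lambda(D_{i-1})$ are therefore independent $\mathrm{Beta}(n-i+1,1)$ variables. Put

$$(V_1,V_2,V_3)=\big(\lambda(D\setminus D_k),\ \lambda(D_k\setminus D_m),\ \lambda(D_m)\big).$$

After division by $\lambda(D)$, this vector is Dirichlet with parameters $(k,m-k,n+1-m)$.

With probability at least $1-ke^{-n/(8k)}$, we have $f_n\ge1/4$ everywhere. Work on this event. Then $\Phi=f_n$ and

$$D_k=D\cap\{y<f_n(x)\},\qquad D_m=D\cap\{y<f_n(x)-T_n\}.$$

Put $\varpi=Lk^{-\alpha}\le1/128$, and note that $f_n\le f+\varpi$. If $\varpi\le T_n\le1/4$, then $0\le f_n-T_n\le f$, so

$$V_1=\int(f-f_n)_+,\qquad V_2=T_n-\int(f_n-f)_+,\qquad V_3=A_n-T_n.$$

Hence $(\Delta_n-T_n)/(A_n-T_n)=(V_1-V_2)/V_3$.

If $T_n<\varpi$, then $V_2\le T_n$ gives $V_2/\lambda(D)<2\varpi$. If $T_n>1/4$, then $V_2\ge1/4-\varpi$ gives $V_2/\lambda(D)\ge1/16$. By the beta law of $V_2/\lambda(D)$ and Chernoff's bounds, these two cases have probabilities at most

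$$P(\mathrm{Bin}(n,2\varpi)\ge m-k)\le e^{-(m-k)/6},\qquad P(\mathrm{Bin}(n,1/16)<m-k)\le e^{-n/128}.$$

This proves the total variation bound.

For the limit law, $\Gamma_1-\Gamma_2$ is asymptotically normal with mean $2k-m$ and variance $m$. Also $(n-m)/\Gamma_3=1+O_P(n^{-1/2})$, and $m=o(n)$. ■

The conditions on $k$ are those of Theorem 1 in [6], and they include the optimal choice $n\asymp k^{1+\alpha}$. The version of that theorem with observable centering required $\alpha>3/4$ and a sub-optimal $k$.

**4) Remaining questions:** For $d\ge3$ and $1/(d-1)\le\alpha\gamma<d/2$, we do not claim that $s^*$ is sharp. The minimizing $J$ may then satisfy $J\alpha\gamma\ge1$, in which case the series in the proof of Lemma 4 diverges. The constants in Theorems 1 and 2 have not been optimized, and densities which vanish on the frontier are not covered.
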